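# Optimality of ℓ¹ Minimization among Decomposable Convex Decoders for Worst-Case Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether a convex decoder tailored to a given encoding matrix can correct more arbitrary errors than ℓ¹ minimization. For an $m\times n$ Gaussian matrix with $n$ proportional to $m$, we prove that the optimal diagonal rescaling gains only $o(m)$ errors. The same holds for every objective that is a sum of $e^{o(m)}$ arbitrary convex functions, each of $o(m)$ linear forms in the residual, even when it is chosen with full knowledge of the matrix. Neither restriction can be dropped: for every matrix, ℓ¹ minimization after a non-diagonal weighting with $e^{O(m)}$ rows corrects as many errors as ℓ⁰ minimization.**

## I. Introduction

In sparse error correction, one recovers $x_0\in\mathbb R^n$ from $y=Ax_0+e\in\mathbb R^m$, where $e$ is sparse but otherwise arbitrary. Minimizing $\|y-Ax\|_1$ does this well, which raises two questions:

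1) *Analysis:* What is the largest number $T^*(A)$ of errors that ℓ¹ minimization always corrects?
2) *Design:* Once $A$ is known, can another convex objective correct more?

The first question has been studied extensively. For Gaussian matrices of fixed aspect ratio, $T^*(A)$ is proportional to $m$ [2]–[5], but it is less than half of what ℓ⁰ minimization achieves.

Sharon, Wright and Ma [1] took up the second question; see also [6]. They computed the diagonal matrix $D$ that maximizes $T^*(DA)$, and found that it improved 95% of the $15\times3$ Gaussian codebooks they sampled. They left open whether non-diagonal matrices can help. It is natural to ask whether such tailoring closes part of the gap to ℓ⁰ in large systems.

Existing optimality results treat objectives that do not depend on the realized matrix. Traonmilin, Gribonval and Vaiter [7] show that the ℓ¹ norm optimizes certain restricted isometry guarantees. The bounds in [8], [9] concern the average risk of symmetric or separable penalties. The closest work is that of Kelner, Koehler, Meka and Rohatgi [10], [11], who construct ill-conditioned covariances on which preconditioned ℓ¹ minimization fails. Their preconditioner may depend on the covariance, but not on the sampled matrix. In the design question, the objective is chosen after the matrix, and the error after both. We know of no earlier result that determines the gain in this setting, even for diagonal weights.

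*Contributions of this paper:* Let $A$ be Gaussian, with $n/m$ bounded away from $0$ and $1$. We prove (Theorem 12) that for every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-e^{-cm}$, no objective

$$F(e)=\sum_{i=1}^N f_i(M_ie),\qquad N\le e^{cm},\quad \operatorname{rank}M_i\le cm,\quad f_i\text{ convex},$$

corrects more than $T^*(A)+\varepsilon m$ errors. Correction means that $x_0$ is a sharp minimizer; for linear programs this is the same as a unique minimizer. The $f_i$ and $M_i$ may depend on $A$ in any way, and need not be efficiently computable. In the other direction, $e^{O(m)}$ terms of rank one attain the ℓ⁰ limit for every matrix (Theorem 14).

The proof never uses the value of $T^*(A)$. It rests on a structural result (Theorem 7): just above $T^*(A)$, there is a distribution of worst-case errors that looks independent on *every* set of $cm$ coordinates.

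*Organization of this paper:* §II defines the decoders and recalls the facts we use. §III proves the structural result, and §IV deduces the optimality of ℓ¹ minimization. §V constructs the exponentially large weighting. §VI discusses what remains open.

## II. Convex Decoders and ℓ¹-ℓ⁰ Equivalence

### A. Decoders adapted to the codebook

Let $A\in\mathbb R^{m\times n}$ have full column rank, and put $L\doteq\operatorname{span}(A)$. A convex function $F:\mathbb R^m\to\mathbb R$ defines the decoder $x^*=\arg\min_xF(y-Ax)$. We write $F'(a;h)$ for the one-sided directional derivative, which is sublinear in $h$. The coordinate vectors are $\delta_1,\dots,\delta_m$, and $h_I$ is $h$ with its entries outside $I$ set to zero.

*Definition 1:* $F$ *corrects* $e$ if $F'(e;v)>0$ for all $v\in L\setminus0$. Let $T(A,F)$ be the largest $k\geq-1$ such that $F$ corrects every $e$ with $\|e\|_0\le k$.

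Thus $F$ corrects $e$ when the objective grows at least linearly away from $x_0$. For piecewise linear $F$, this says exactly that $x_0$ is the unique minimizer. In particular, $T(A,\|\cdot\|_1)=T^*(A)$, and $T(A,\|D\cdot\|_1)=T^*(DA)$ for positive diagonal $D$. Recall that $T^*(A)<k$ if and only if some $v\in L\setminus0$ has at least half of its ℓ¹ norm on its $k$ largest entries [1].

*Definition 2:* The class $\mathcal F_c$ consists of all sums of at most $e^{cm}$ terms $f(Me)$, where $f$ is finite and convex, and each term satisfies one of the following:

1) $\operatorname{rank}M\le cm$;
2) $f$ is differentiable away from the origin, and $M$ is arbitrary.

### B. Gaussian codebooks

Fix $\alpha>0$ and assume $\alpha\le n/m\le1-\alpha$. In §III and §IV, $A$ has independent standard normal entries and $m$ is sufficiently large. Constants do not depend on $m$ or $n$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-cm}$ for a constant $c>0$.

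The thresholds depend only on $L$. We may therefore take $L=\ker B$, where $B$ is a standard Gaussian $p\times m$ matrix and $p=m-n$. Let $P$ be the orthogonal projection onto $L$. The following hold with overwhelming probability.

- **(G1)** $\|v\|_1\ge c_0\sqrt m\,\|v\|_2$ for all $v\in L$, where $c_0=c_0(\alpha)\in(0,1]$ [17], [18].
- **(G2)** The $p$ singular values of $B$ lie in $[\alpha\sqrt m/4,\,3\sqrt m]$ [19].
- **(G3)** Given $\theta>0$ and a sufficiently small constant $\sigma>0$, all principal submatrices of $\frac mnP-\mathrm{Id}$ of order at most $\sigma m$ have operator norm at most $\theta$ [20].

We also use $\mathbb E\|B\|\le2\sqrt m$ [19] and Gaussian concentration [21]. A $\Lambda$-Lipschitz function of $B$ has variance at most $\Lambda^2$, and falls $s$ below its mean with probability at most $e^{-s^2/2\Lambda^2}$. If $\mathbb P(B\in\mathcal G)\ge1/2$, then the Frobenius distance from $B$ to $\mathcal G$ is at least $s$ with probability at most $e^{-s^2/2}$.

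## III. Worst-Case Errors of a Gaussian Codebook

Fix $\varepsilon\in(0,1/10)$, and put $t\doteq\lceil\varepsilon m\rceil$ and $\gamma\doteq\varepsilon c_0/2$. We describe a failure of ℓ¹ minimization by a pair $\omega=(e,v)$, in which $v$ is nearly a codeword and $e$ consists of its largest entries. The coordinates of $\omega$ are $\omega_j=(e_j,v_j)$.

*Definition 3:* A finitely supported law $\pi$ of a pair of real numbers $(e_1,v_1)$ is *top-heavy* if:

- it is invariant under negation of the pair, and $e_1\in\{0,v_1\}$;
- for some $b\geq0$, we have $|v_1|\ge b$ when $e_1\ne0$, and $|v_1|\le b$ when $e_1=0$;
- $\mathbb Ev_1^2\le1$ and $2\mathbb E|e_1|-\mathbb E|v_1|\ge\gamma$.

For $w\in\mathbb R_+^m$, a function $\Phi$ is *$w$-Lipschitz* if $|\Phi(\omega)-\Phi(\omega')|\le\sum_jw_j\|\omega_j-\omega_j'\|_1$. Given $\pi$ and a law $\nu$ of $\omega$, let $d_w(\nu)$ be the supremum of $|\mathbb E_\nu\Phi-\mathbb E_{\pi^m}\Phi|$ over such $\Phi$. Here $\pi^m$ is the product law.

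Let $\kappa\in(0,1/3)$ be a sufficiently small constant. Let $k$ be the least integer with $\mathbb P(T^*(A)<k)\ge e^{-\kappa^2m}$. By minimality, with overwhelming probability,

$$k\le T^*(A)+1.\tag{1}$$

Signed permutations act on $e$ and $v$ simultaneously. We first reduce the problem to a single orbit of this action.

*Proposition 4:* There are constants $H,\eta>0$ and a nonrandom orbit $\Omega$ with the following properties. The law $\pi$ of one coordinate of a uniform element of $\Omega$ is top-heavy and supported in $[-H,H]^2$, and each of its atoms has mass at least $\eta$. Every $(e,v)\in\Omega$ has $\|e\|_0\le k+t$. Finally,

$$\mathbb E\min_{(e,v)\in\Omega}\|Bv\|_2\le3\kappa m.\tag{2}$$

*Proof:* With probability at least $e^{-\kappa^2m}/2$, we have $T^*(A)<k$ together with (G1) and (G2). On this event, choose $v\in L$ with $\|v\|_2^2=m$ and at least half of its ℓ¹ norm on $k$ entries. Let $e$ keep the $k+t$ largest entries of $v$. Then $\|v-e\|_1\le(1-\varepsilon)\|v\|_1/2$, so

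$$2\|e\|_1-\|v\|_1\ge\varepsilon\|v\|_1\ge2\gamma m.$$

Let $H$ be a large integer, and modify the pair in three steps.

1) Set $\omega_j=0$ if $|v_j|>H$ or $j\le\lceil m/H^4\rceil$.
2) Round the other entries toward zero to multiples of $1/H$. Up to sign, at most $2H^2$ nonzero values of $\omega_j$ remain.
3) Replace by zero each nonzero value that occurs, up to sign, fewer than $m/H^4$ times.

Call the result $(e^\circ,v^\circ)$, and let $Q$ be the set of indices zeroed in steps 1 and 3. Then $|Q|\le4m/H^2$ and $\|v-v^\circ\|_1\le\sqrt{|Q|m}+m/H\le3m/H$. For $H\ge3/\gamma$, the orbit of $(e^\circ,v^\circ)$ has all the listed properties except possibly (2), with $\eta=1/(2H^4)$. Since $Bv=0$, the vector $Bv^\circ$ is within $3m/H$ of the span $E_Q$ of the columns of $B$ indexed by $Q$.

Only polynomially many orbits can arise. For large $H$, at most $e^{\kappa^2m/2}$ sets $Q$ can arise. Hence there are a fixed $\Omega$ and a fixed $Q$ for which

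$$\Delta\doteq\min\{\operatorname{dist}(Bv,E_Q):(e,v)\in\Omega,\ v_Q=0\}$$

is at most $3m/H$ with probability at least $e^{-2\kappa^2m}$.

Condition on the columns in $Q$, and split the other columns into their independent components in $E_Q^\perp$ and $E_Q$. Then $\Delta$ is a $\sqrt m$-Lipschitz function of the first components, and its law does not depend on the conditioning. Concentration gives $\mathbb E\Delta\le3m/H+2\kappa m$. The minimizer is independent of the second components, so these add at most $\sqrt{|Q|m}\le2m/H$ to the mean of $\|Bv\|_2$. Taking $H\ge5/\kappa$ gives (2). ∎

Note that $|\Omega|\le\eta^{-m}$, and that $\|v\|_2^2\le m$ on $\Omega$. Put $\beta\doteq\kappa^{-2}\log(1/\eta)$ and define a Gibbs measure on $\Omega$ by

$$G_B(\omega)\propto e^{\mathcal H(\omega)},\qquad \mathcal H(\omega)\doteq-\beta\sqrt{m^2+\|Bv\|_2^2}.$$

Under $G_B$, the mean of the square root exceeds its minimum by at most $\beta^{-1}\log|\Omega|\le\kappa^2m$. By (2) and the variance bound, $\mathbb E\min\|Bv\|_2^2\le10\kappa^2m^2$. The overall mean of the square root is therefore at most $(1+6\kappa^2)m$. Jensen's inequality gives

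$$\mathbb E\,\mathbb E_{G_B}\|Bv\|_2\le4\kappa m.\tag{3}$$

Now let $B,B'$ be standard Gaussian matrices whose corresponding entries have correlation $\rho$. Given these, draw $\omega\sim G_B$ and $\omega'\sim G_{B'}$ independently. Write $\mathbb P_\rho$ for the joint law, and define the overlaps

$$X\doteq\frac{v\cdot v'}m,\qquad U\doteq\frac\eta m\sum_{j=1}^m\left(\frac{\mathbf 1\{\omega_j=\omega_j'\}}{\pi(\omega_j)}-1\right).$$

Both lie in $[-1,1]$. The next proposition says that a slight change of $B$ produces an unrelated $\omega$. Its proof adapts Chatterjee's proof of disorder chaos in the Sherrington–Kirkpatrick model [12], which builds on an interpolation of Latała [13]. Our Hamiltonian is not linear in the disorder, so a third overlap, depending on the matrices, is needed.

*Proposition 5:* For constants $\rho\in(0,1)$ and $s>0$, there is $c>0$ such that $\mathbb P_\rho(|X|\geq s\text{ or }|U|\geq s)\le e^{-cm}$.

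*Proof:* Put $u=v/\sqrt m$ and $z=Bu/\sqrt{m+\|Bu\|_2^2}$. Define $u',z'$ in the same way from $\omega',B'$. Let

$$Y=z\cdot z',\qquad Z=X^2+Y^2+U^2,\qquad h=e^{\theta mZ},\qquad\Psi(\rho,\theta)=\mathbb E_\rho h.$$

At $\rho=0$, symmetry makes $\omega,\omega'$ independent and uniform on $\Omega$. Given $\omega'$, each of $X,U$ is a centered sum of terms of size $O(1/m)$ under a uniform signed permutation. Azuma's inequality bounds their tails by $2e^{-cms^2}$. The same bound holds for $Y$, because $z$ and $z'$ are independent, rotationally invariant, and in the unit ball of $\mathbb R^p$. By Hölder's inequality, $\Psi(0,\theta_0)\le2$ for a constant $\theta_0\in(0,1]$.

We extend this bound to small positive $\rho$. Let $\nabla,\nabla'$ denote gradients in $B,B'$. Take conditionally independent samples $\omega^1,\omega^2\sim G_B$ and $\omega'^1,\omega'^2\sim G_{B'}$. A subscript $ab$ refers to the pair $(\omega^a,\omega'^b)$, and no subscript means $11$. Put $\Gamma=\nabla\mathcal H(\omega^1)-\nabla\mathcal H(\omega^2)$, and define $\Gamma'$ likewise. Gaussian integration by parts gives

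$$\partial_\rho\Psi=\mathbb E_\rho\big[\nabla\!\cdot\!\nabla'h+\nabla h\cdot\Gamma'+\Gamma\cdot\nabla'h+h\,\Gamma\cdot\Gamma'\big].\tag{4}$$

The Jacobian $J$ of $z$ with respect to $Bu$ is symmetric, with $\|J\|\le m^{-1/2}$. Moreover,

$$\nabla\mathcal H=-\beta\sqrt m\,zu^T,\quad\nabla Y=Jz'u^T,\quad\nabla'Y=J'zu'^T,\quad\nabla\!\cdot\!\nabla'Y=X\operatorname{tr}(JJ').$$

Thus $|\nabla Y\cdot\nabla'Y|\le|X|/m$ and $|\nabla\cdot\nabla'Y|\le|X|$. Since $\nabla h=2\theta mYh\nabla Y$, for $0\le\theta\le1$ we obtain

$$\begin{aligned}
|\nabla\!\cdot\!\nabla'h|&\le h\,(2+6m|XY|),\\
|\nabla h\cdot\Gamma'|+|\Gamma\cdot\nabla'h|&\le2\beta mh\,|Y|\,(2|X|+|X_{12}|+|X_{21}|),\\
|\Gamma\cdot\Gamma'|&\le\beta^2m\sum\nolimits_{a,b}|X_{ab}Y_{ab}|.
\end{aligned}$$

The integrand in (4) is therefore at most $2h+Cmh\sum_{a,b}Z_{ab}$. All four $Z_{ab}$ have the same law. Expanding $h$ in powers of $Z$ and applying Hölder's inequality gives $\mathbb E_\rho hZ_{ab}\le\mathbb E_\rho hZ$. Hence

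$$\partial_\rho\Psi\le2\Psi+C_1\partial_\theta\Psi$$

for a constant $C_1\ge1$. Integrating along $\theta=\theta_0-C_1\rho$ yields $\Psi(\rho_0,\theta_0/2)\le2e^2$ at $\rho_0=\theta_0/(2C_1)$. Consequently, for every integer $q\ge1$,

$$\mathbb E_{\rho_0}X^{2q},\ \mathbb E_{\rho_0}U^{2q}\le(C_2q/m)^q.$$

It remains to pass to arbitrary $\rho<1$. Each of $X,U$ has the form $\phi(\omega)\cdot\phi(\omega')$ for a fixed vector-valued map $\phi$. For $U$, this follows from

$$\frac{\mathbf 1\{a=b\}}{\pi(a)}-1=\sum_{x}\frac{(\mathbf 1\{a=x\}-\pi(x))(\mathbf 1\{b=x\}-\pi(x))}{\pi(x)}.$$

Expand $B\mapsto\mathbb E_{G_B}\phi^{\otimes2q}$ in Hermite polynomials. The moment of order $2q$ then equals $\sum_d\rho^dW_d$, where $W_d\ge0$ and $\sum_dW_d\le1$. Choose $a\in(0,1]$ with $\rho\le\rho_0^a$. By Hölder's inequality,

$$\sum_d\rho^dW_d\le\Big(\sum_d\rho_0^dW_d\Big)^a\le(C_2q/m)^{aq}.$$

Markov's inequality, with $q$ a sufficiently small multiple of $m$, finishes the proof. ∎

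Put $\lambda\doteq1-\kappa^2/2$. Let $\tilde B$ be an independent copy of $B$, and define

$$\nu_B\doteq\mathbb E_{\tilde B}\,G_{\lambda B+\sqrt{1-\lambda^2}\,\tilde B}.$$

The perturbed matrix differs from $B$ by a matrix of independent $N(0,\kappa^2)$ entries. So (3) gives

$$\mathbb E\,\mathbb E_{\nu_B}\|Bv\|_2\le6\kappa m.\tag{5}$$

After averaging over $B$, two independent samples from $\nu_B$ are distributed as $(\omega,\omega')$ under $\mathbb P_{\lambda^2}$.

*Proposition 6:* There is a constant $\sigma_0>0$ such that $\mathbb E\,d_w(\nu_B)\le\kappa\|w\|_1$ for every fixed $w\in\mathbb R_+^m$ with $\|w\|_0\le\sigma_0m$.

*Proof:* Let $s=(\kappa/4H)^2$, and let $R$ be a nonempty set of at most $\sigma_0m$ indices. Write $\mathcal D_R$ for the relative entropy of the marginal of $\nu_B$ on $R$ with respect to $\pi^R$. Then

$$\begin{aligned}
\mathbb E\mathcal D_R&\le\log\mathbb E_{\lambda^2}\prod_{j\in R}\frac{\mathbf 1\{\omega_j=\omega_j'\}}{\pi(\omega_j)}\le\log\mathbb E_{\lambda^2}(1+U/\eta)^{|R|}\\
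&\le\log\big[(1+s)^{|R|}+\eta^{-|R|}e^{-cm}\big]\le2s|R|.
\end{aligned}$$

The first step is Jensen's inequality. The second uses exchangeability of the coordinates of $(\omega,\omega')$ and Maclaurin's inequality. The third is Proposition 5, and the last holds for small $\sigma_0$.

List the support of $w$ in order of decreasing weight. Let $K_j\ge0$ be the increase in $\mathcal D_R$ when $j$ is added to the indices before it. Summation by parts gives $\mathbb E\sum_jw_jK_j\le2s\|w\|_1$.

Following Marton [16], couple $\nu_B$ with $\pi^m$ one coordinate at a time in this order, using a maximal coupling at each step. By Pinsker's inequality, the $j$th coordinates differ with probability at most $\sqrt{K_j/2}$. Therefore

$$\mathbb E\,d_w(\nu_B)\le4H\,\mathbb E\sum_jw_j\sqrt{K_j/2}\le4H\sqrt s\,\|w\|_1=\kappa\|w\|_1.\qquad∎$$

Proposition 6 concerns coordinates chosen before $B$, whereas a decoder is designed after $B$ is known. To bridge this gap, we reduce a failure probability to $e^{-cm^2}$. That many nearly orthogonal optimizers improve concentration is an idea from spin glass theory [14], [15].

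*Theorem 7:* For every $\zeta>0$, there are a constant $\sigma>0$ and a top-heavy law $\pi$ such that the following holds with overwhelming probability. There is a finitely supported law $\nu$ of pairs $(e,v)$ for which:

1) $\|e\|_0\le T^*(A)+t+1$ always;
2) $\mathbb E_\nu\|v-Pv\|_1\le\zeta m$;
3) $d_w(\nu)\le\zeta\|w\|_1$ for all $w\in\mathbb R_+^m$ with $\|w\|_0\le\sigma m$.

*Proof:* Use the preceding constructions with $\kappa\le\alpha\zeta/184$. Let $\sigma\le\sigma_0$ be chosen below, and put $\ell=\lfloor\sigma m\rfloor$. Let $\mathcal T$ be the set of functions $\Phi-\mathbb E_{\pi^m}\Phi$, where $\Phi$ is $w$-Lipschitz for some $w$ with $\|w\|_1\le1$ and $\|w\|_0\le\ell$. These functions are bounded by $4H$ on $\Omega$.

We first apply Maurey's sampling argument. By Hoeffding's inequality and $|\Omega|\le\eta^{-m}$, every element of $\operatorname{conv}\mathcal T$ is within $\kappa$, uniformly on $\Omega$, of an average of $K=Cm$ elements of $\mathcal T$. The constant $C$ does not depend on $\sigma$. Rounding weights up to multiples of $1/\ell$ places them in a fixed set $\mathcal W$ of vectors with $\|w\|_1\le2$ and $\|w\|_0\le\ell$, where

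$$|\mathcal W|\le\binom{m+2\ell}{2\ell}.$$

Fix $w^1,\dots,w^K\in\mathcal W$. Let $\mathcal G$ be the set of matrices $B_0$ such that $\|B_0\|\le3\sqrt m$ and

$$\frac1m\mathbb E_{\nu_{B_0}}\|B_0v\|_2+\frac1K\sum_{i=1}^Kd_{w^i}(\nu_{B_0})\le32\kappa,\qquad\nu_{B_0}^{\otimes2}(X\ge\kappa^2/8)\le e^{-c_1m}.\tag{6}$$

By (5), Propositions 5 and 6, and Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$ for a constant $c_1>0$ that does not depend on $\sigma$.

We claim that there is a constant $\tau>0$, also independent of $\sigma$, such that for $B_0\in\mathcal G$ and every subspace $V$ of dimension at most $\tau^2m/\kappa^2$,

$$\nu_{B_0}\big(\|P_Vv\|_2>\kappa\sqrt m\big)\le\kappa.\tag{7}$$

Suppose not. A $\frac12$-net of the unit sphere of $V$ then contains a vector $a$ such that the event $a\cdot v>\kappa\sqrt m/2$ has probability at least $\kappa5^{-\dim V}$. Two independent samples conditioned on this event have $\mathbb EX\ge\kappa^2/4$. They therefore have $X\ge\kappa^2/8$ with probability at least $\kappa^2/8$. So

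$$\nu_{B_0}^{\otimes2}(X\ge\kappa^2/8)\ge\kappa^425^{-\dim V}/8,$$

which contradicts (6) for small $\tau$.

Except with probability $e^{-\tau^2m^2/2}$, there is $B_0\in\mathcal G$ with $\|B-B_0\|_F\le\tau m$. Choose $\sigma$ so small that $|\mathcal W|^K\le e^{\tau^2m^2/4}$. Then, with overwhelming probability, such a $B_0$ exists for every tuple $(w^i)$, and (1) and (G2) hold. Assume this from now on.

For a given tuple, let $V$ be spanned by the right singular vectors of $B-B_0$ whose singular values exceed $\kappa\sqrt m$. Then $\dim V\le\tau^2m/\kappa^2$, and

$$\|(B-B_0)v\|_2\le\kappa m+6\sqrt m\,\|P_Vv\|_2.$$

By (7), the mean of the right side under $\nu_{B_0}$ is at most $13\kappa m$. Combining this with (6) and the sampling step gives

$$\min_{\omega\in\Omega}\Big[\Phi(\omega)+\frac{\|Bv\|_2}m\Big]\le46\kappa\qquad\text{for every }\Phi\in\operatorname{conv}\mathcal T.$$

By the minimax theorem, a single law $\nu$ on $\Omega$ satisfies $\mathbb E_\nu\Phi+\mathbb E_\nu\|Bv\|_2/m\le46\kappa$ for all $\Phi\in\mathcal T$. Since $\mathcal T=-\mathcal T$, this gives 3). Taking $\Phi=0$ gives 2), because (G2) implies $\|v-Pv\|_1\le4\|Bv\|_2/\alpha$. Property 1) follows from (1). ∎

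## IV. Limits of Adapting the Decoder

Theorem 7 controls Lipschitz functions of few coordinates. The terms of $F\in\mathcal F_c$ may involve all coordinates and may be arbitrarily ill-conditioned. We remove both difficulties by spending a few errors at a much larger scale than the rest. Errors at separated scales, and random supports that meet the dense rows of a preconditioner, also appear in [10], [11].

*Definition 8:* A convex function $F$ is *$r$-consistent* if $F(e+v)\ge F(e)$ whenever $\|e\|_0\le r$ and $v\in L$. Its *kink* at $a$ is the seminorm

$$F^a(h)\doteq\tfrac12\big[F'(a;h)+F'(a;-h)\big].$$

A seminorm is *$\sigma$-local* if it is a finite sum of seminorms, each depending on at most $\sigma m$ coordinates. For a seminorm $f$ and a standard Gaussian vector $\xi\in\mathbb R^m$, put

$$\mu(f)\doteq\mathbb Ef(\xi),\qquad S(f)\doteq\sum_jf(\delta_j).$$

The kink is additive in $F$. If $F$ is $(r+\|a\|_0)$-consistent, then $F^a$ is $r$-consistent. To see this, subtract $F(a)$ from both sides of $F(a\pm s(e+v))\ge F(a\pm se)$, divide by $s$, and let $s\downarrow0$.

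*Proposition 9:* Let $c<\varepsilon\sigma/8$, and let $I_0$ be a set of at most $t$ indices. Suppose $F\in\mathcal F_c$ and $T(A,F)\ge r+2t$, where $r\geq0$. Then there is a nonzero, $\sigma$-local, $r$-consistent seminorm $F_1$ that does not depend on the coordinates in $I_0$.

*Proof:* Form $I_1$ by drawing $t$ indices independently and uniformly. Consider a term $f(M\cdot)$ of the first kind in Definition 2. Track the space of vectors in the row space of $M$ that vanish at all indices drawn so far. Its support is the union of the supports of its vectors.

While this support has more than $\sigma m$ elements, each draw lowers the dimension with conditional probability at least $\sigma$. The initial dimension is at most $t\sigma/2$. By Chernoff's bound, the final support exceeds $\sigma m$ with probability at most $e^{-t\sigma/8}$.

For a term of the second kind with more than $\sigma m$ nonzero columns, $I_1$ misses all these columns with probability at most $e^{-t\sigma}$. There are at most $e^{cm}$ terms, so some $I_1$ avoids all these events.

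Let $I=I_0\cup I_1$. For almost every $a\in\mathbb R^I$, the restriction of each term to $\mathbb R^I$ is differentiable at $a$. Also, $Ma\ne0$ whenever $M$ has a nonzero column in $I$. Fix such an $a$.

The kink of each term at $a$ vanishes on $\mathbb R^I+\ker M$. For the first kind, it therefore depends only on coordinates in the final support above. For the second kind, either the kink is zero, or $M$ has at most $\sigma m$ nonzero columns. Thus $F_1\doteq F^a$ is $\sigma$-local, $r$-consistent, and independent of the coordinates in $I_0$. It is positive on $L\setminus0$, because $F$ corrects $a$. ∎

Every seminorm satisfies $\mu(f)\le S(f)$. The next step obtains the reverse inequality, up to a constant.

*Proposition 10:* Assume (G3) with $\theta=\varepsilon/2$. Let $F_1$ be a nonzero, $\sigma$-local, $(r+t)$-consistent seminorm, where $r\geq0$. Let $I$ be a uniform set of $t$ indices, independent of $\xi$. Then $F_2\doteq\mathbb E\,F_1^{\xi_I}$ is nonzero, $\sigma$-local and $r$-consistent. Moreover, $F_2\le F_1$ and

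$$S(F_2)\le C_0\,\mu(F_2),\qquad C_0\doteq\frac4{\alpha\varepsilon^2}.\tag{8}$$

*Proof:* For a seminorm $f$ we have $f^a\le f$. This gives locality and $F_2\le F_1$. Consistency is preserved by averaging.

We first bound $\mu(F_2)$ from below. Let $\Sigma=\frac mnP$ and $g=\Sigma\xi\in L$. Let $f$ be a summand of $F_1$ that depends on the coordinates in $R$, where $|R|\le\sigma m$. Put $J=R\cap I$ and write

$$g_R=\xi_J+h+h',\qquad h=((\Sigma-\mathrm{Id})\xi_J)_R,\qquad h'=(\Sigma\xi_{J^c})_R.$$

Given $I$, the covariances of $h$ and $h'$ are at most $\theta^2\mathrm{Id}$ and $\alpha^{-2}\mathrm{Id}$. The vector $h'$ is symmetric and independent of $\xi_J$. Sublinearity gives

$$f'(\xi_I;-g)\le-f(\xi_I)+f(h)+f'(\xi_J;-h').$$

By Jensen's inequality over $I$, we have $\mathbb Ef(\xi_I)\ge\varepsilon\mu(f)$. Gaussian means of seminorms increase with the covariance. Hence $\mathbb Ef(h)\le\theta\mu(f)$, and

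$$\mathbb Ef'(\xi_J;-h')=\mathbb Ef^{\xi_J}(h')\le\alpha^{-1}\mathbb E\mu(f^{\xi_I}).$$

Sum over $f$. Consistency gives $F_1'(\xi_I;-g)\ge0$, so

$$\mu(F_2)\ge\tfrac12\alpha\varepsilon\,\mu(F_1)>0.\tag{9}$$

Next we bound $S(F_2)$ from above. Let $I'$ be a uniform set of $t+1$ indices. For convex Lipschitz $\psi:\mathbb R\to\mathbb R$, monotonicity of $\psi'$ gives

$$\mathbb E\,\xi_1\psi'(\xi_1)\ge\frac{\psi'(0+)-\psi'(0-)}{\sqrt{2\pi}}.$$

Apply this in each coordinate of Euler's identity for $F_1$ on $\mathbb R^{I'}$:

$$\begin{aligned}
\mu(F_1)&\ge\mathbb EF_1(\xi_{I'})=\mathbb E\sum_{j\in I'}\xi_j\,\partial_jF_1(\xi_{I'})\\
&\ge\sqrt{\tfrac2\pi}\;\mathbb E\sum_{j\in I'}F_1^{\xi_{I'\setminus j}}(\delta_j)
=\sqrt{\tfrac2\pi}\;\frac{t+1}{m-t}\;\mathbb E\sum_{j\notin I}F_1^{\xi_I}(\delta_j).
\end{aligned}$$

For $j\in I$, we have $F_1^{\xi_I}(\delta_j)=0$ almost surely. The last expression is therefore at least $\frac\varepsilon2S(F_2)$. Together with (9), this proves (8). ∎

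*Proposition 11:* Let $F_2$ be a seminorm satisfying (8), and let $\pi$ be top-heavy. Then

$$\mathbb E_{\pi^m}\big[F_2(e-v/2)-F_2(e)\big]\le-\frac{\gamma^2}{2C_0^2}\,S(F_2).$$

*Proof:* The variables $e_1-v_1/2$ and $(1-\gamma/2)e_1$ are symmetric, and $|e_1-v_1/2|=|v_1|/2$. We claim that for all $x\ge0$,

$$\mathbb E\big(|v_1|/2-x\big)_+\le\mathbb E\big((1-\gamma/2)|e_1|-x\big)_+.\tag{10}$$

For $x\ge b/2$, this holds pointwise. For $x<b/2$, the left side is at most $\mathbb E|v_1|/2-x\,\mathbb P(e_1\ne0)$, and the right side equals $(1-\gamma/2)\mathbb E|e_1|-x\,\mathbb P(e_1\ne0)$. The claim follows from $\mathbb E|v_1|/2\le\mathbb E|e_1|-\gamma/2$ and $\mathbb E|e_1|\le1$.

For symmetric variables, (10) implies the corresponding inequality for the mean of every convex function. Replacing the independent coordinates one at a time gives

$$\mathbb EF_2(e-v/2)\le(1-\gamma/2)\,\mathbb EF_2(e).\tag{11}$$

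Let $\chi$ be a vector of independent uniform signs. Clip each $\xi_j$ to $[-C_0/2,C_0/2]$. The part removed has mean absolute value at most $1/(2C_0)$, so convexity and (8) give

$$\frac{S(F_2)}{C_0}\le\mu(F_2)\le\frac{C_0}2\,\mathbb EF_2(\chi)+\frac{S(F_2)}{2C_0}.$$

Thus $\mathbb EF_2(\chi)\ge S(F_2)/C_0^2$. Jensen's inequality gives $\mathbb EF_2(e)\ge\mathbb E|e_1|\,\mathbb EF_2(\chi)\ge\gamma S(F_2)/C_0^2$. Substituting in (11) completes the proof. ∎

*Theorem 12:* For all $\alpha,\varepsilon>0$, there is $c>0$ such that the following holds for large $m$. Let $A$ be an $m\times n$ standard Gaussian matrix with $\alpha\le n/m\le1-\alpha$. With probability at least $1-e^{-cm}$,

$$T^*(A)\le\max_{F\in\mathcal F_c}T(A,F)\le T^*(A)+\varepsilon m.$$

*Proof:* The ℓ¹ norm belongs to $\mathcal F_c$, which gives the first inequality. For the second, it suffices to prove the bound $T^*(A)+4t$ and then decrease $\varepsilon$.

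Choose $\zeta$ with $(2+1/\varepsilon)\zeta<\gamma^2/(2C_0^2)$. Take $\sigma$ from Theorem 7, decreased if necessary so that (G3) holds with $\theta=\varepsilon/2$. Take $c<\varepsilon\sigma/8$ so small that (G3) and the conclusion of Theorem 7 hold together with probability at least $1-e^{-cm}$. This event does not involve $F$. On it, put

$$r=T^*(A)+t+1,\qquad I_0=\{j:\mathbb E_\nu|(v-Pv)_j|>\zeta/\varepsilon\}.$$

Property 2) of Theorem 7 gives $|I_0|\le t$.

Suppose that some $F\in\mathcal F_c$ has $T(A,F)\ge r+3t$. Propositions 9 and 10 produce a nonzero, $\sigma$-local, $r$-consistent seminorm $F_2$ that satisfies (8) and does not depend on the coordinates in $I_0$. In particular,

$$\mathbb E_\nu F_2(v-Pv)\le(\zeta/\varepsilon)S(F_2).$$

For each summand $f$ of $F_2$, the function $f(e-v/2)-f(e)$ is $w$-Lipschitz with $w_j=2f(\delta_j)$. By property 3), its means under $\nu$ and $\pi^m$ differ by at most $2\zeta S(f)$. Summing over $f$ and applying Proposition 11, we obtain

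$$\mathbb E_\nu\big[F_2(e-Pv/2)-F_2(e)\big]\le\Big(\frac\zeta\varepsilon+2\zeta-\frac{\gamma^2}{2C_0^2}\Big)S(F_2)<0.$$

But $Pv\in L$ and $\|e\|_0\le r$, so this contradicts consistency. ∎

*Example 13 (Decoders that gain only $o(m)$ errors):* Theorem 12 covers the following objectives and their sums, however they are fitted to $A$.

- The optimal diagonal rescaling of [1]. Thus $\max_DT^*(DA)-T^*(A)=o(m)$ in probability.
- The objective $\|De\|_1$ for any matrix $D$ with $e^{o(m)}$ rows.
- Sums of $e^{o(m)}$ group norms $\|M_ie\|_q$, with $1<q<\infty$ and $M_i$ of any rank.
- Sums $\sum_Rf_R(e_R)$ of arbitrary convex functions over all sets $R$ of a given size $o(m)$.

## V. Attaining the ℓ⁰ Limit with Non-Diagonal Weights

ℓ⁰ minimization corrects $k$ errors exactly when every nonzero codeword has more than $2k$ nonzero entries. With enough rows, weighted ℓ¹ minimization needs no further hypothesis.

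*Theorem 14:* Let $A$ be any matrix of full column rank, and let $k\ge1$. Suppose $\|v\|_0>2k$ for all $v\in L\setminus0$. Then there is a matrix $D$ with at most $2m^2\binom mk^2$ rows such that $T(A,\|D\cdot\|_1)\ge k$.

*Proof:* Put $q=m\binom mk$. For each set $J$ of $k$ indices, the rows of $A$ outside $J$ have rank $n$. Choose $W_J\in\mathbb R^{n\times m}$ with $W_JA=\mathrm{Id}$ and with zero columns on $J$. Choose $u_{J,1},\dots,u_{J,q}$ in $(L+\mathbb R^J)^\perp$ so that any $m$ of them span this space.

Let the rows of $D$ be $\Lambda u_{J,i}^T\pm w$, where $w$ ranges over the rows of $W_J$ and $\Lambda>0$. There are $2nq\binom mk$ rows, and

$$F(e)\doteq\|De\|_1=2\sum_J\sum_{i=1}^q\sum_{l=1}^n\max\{\Lambda|u_{J,i}\cdot e|,\ |(W_Je)_l|\}.$$

By hypothesis, a $k$-sparse vector in $L+\mathbb R^J$ is supported in $J$. So if $\|e\|_0\le k$ and $e_{J^c}\ne0$, then $e$ cannot be orthogonal to $m$ of the $u_{J,i}$. Both $u_{J,i}\cdot e$ and $W_Je$ depend only on $e_{J^c}$, and the $k$-sparse unit vectors supported outside $J$ form a compact set. We can therefore fix $\Lambda$ so large that, for all such $J$ and $e$,

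$$\Lambda|u_{J,i}\cdot e|>\|W_Je\|_\infty\tag{12}$$

for all but at most $m-1$ indices $i$.

Now let $\|e\|_0\le k$ and $v=Ax\ne0$. Then $u_{J,i}\cdot v=0$ and $W_Jv=x$. A set $J$ containing the support of $e$ contributes $2q\|x\|_1$ to $F'(e;v)$, and there is at least one such set. For any other $J$, the indices satisfying (12) contribute zero, and each remaining index contributes at least $-2\|x\|_1$. Hence

$$F'(e;v)\ge2\Big(q-(m-1)\binom mk\Big)\|x\|_1>0.\qquad∎$$

*Example 15 (Sharpness for Gaussian codebooks):* For Gaussian $A$, Theorem 14 corrects $\lfloor(m-n)/2\rfloor$ errors with at most $2m^24^m$ rows.

For comparison, consider the codeword that vanishes on the first $n-1$ coordinates. Its direction is uniform in $\mathbb R^{m-n+1}$. Asymptotically, half of its ℓ¹ norm lies on a fraction $\mathbb P(|\xi_1|>\sqrt{2\log2})\approx0.239$ of those coordinates, the constant found in [5]. So $T^*(A)\le0.24(m-n)$ with probability tending to one.

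Exponentially many terms of rank one thus more than double the threshold, while subexponentially many leave it unchanged to first order. The same objective is also a single convex term of rank at most $m$. Both restrictions in Theorem 12 therefore have the correct order.

## VI. Discussions

For large Gaussian codebooks, the unweighted ℓ¹ norm is optimal to first order within a wide class of tailored convex decoders. The improvement observed in [1] for small codebooks does not raise the limiting fraction of correctable errors. Non-diagonal weights can raise that fraction all the way to the ℓ⁰ limit, but only with exponentially many rows.

Several questions remain. Our constants are small, and the proof does not give the true order of $\max_DT^*(DA)-T^*(A)$. Gaussianity is used throughout §III, so the partial DCT and Hadamard ensembles of [1] would need a different argument. Finally, Theorem 12 does not cover minimizers that are unique but not sharp, programs whose terms share auxiliary variables, or weights that depend on the observation $y$. These are the natural places to look for an efficient decoder with a higher worst-case threshold.
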